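\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks

\newcommand{\Spp}{\mathcal{S}^{p-1}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ef}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\lo}{\underline{c}}
\newcommand{\hi}{\overline{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ARE}{ARE}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

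\title{A Hodges--Lehmann bound for the tuned Stein test\\ of uniformity on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the Stein test of uniformity of Axmann, Ebner, and Garc\'ia-Portugu\'es can lose or gain relative to the softmax test when an oracle tunes both. If efficiency is measured by the standardized mean shift, its infimum over all alternatives is exactly $\sqrt{5/21}$ on the circle and $\sqrt{3/8}$ on the two-sphere, and it is at least $1/4$ in every dimension. These statements hold for every sample size. For local alternatives whose lowest harmonic degree tends to infinity, we find the limiting infimum and supremum of the Pitman efficiency in every dimension, at every level and power. On the two-sphere they are about $0.61$ and $1.54$. In particular, no choice of the tuning parameter makes the Stein test as efficient as the softmax test against all alternatives. Finally, we construct a fixed weighted sum of Stein statistics whose efficiency relative to the oracle Stein test is unbounded.
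\end{abstract}

\section{Introduction}

An omnibus test with a tuning parameter is a family of tests, and two such families are naturally compared through their best members. Simulations can make this comparison at a few alternatives. The classical model for a comparison at all alternatives is the theorem of \citet{HL1956}: the efficiency of the Wilcoxon test relative to the $t$-test is never below $0.864$. We prove a result of this type for testing uniformity on $\Spp:=\{\bx\in\mathbb{R}^p:\|\bx\|=1\}$, $p\ge2$.

Given independent observations $\bX_1,\ldots,\bX_n\sim\mathrm{P}$, $n\ge2$, the problem is to test
\[
\mathcal{H}_0\colon \mathrm{P}=\mathrm{Unif}(\Spp)\quad\text{against}\quad\mathcal{H}_1\colon \mathrm{P}\ne\mathrm{Unif}(\Spp).
\]
Let $\Delta$ be the Laplace--Beltrami operator and $\nu_{p-1}$ the uniform law. \citet{AEG2026} proposed the Stein statistic
\[
T_n(\lambda):=\frac1n\int_{\Spp}\Big(\sum_{i=1}^n\Delta e^{\lambda\bt^\top\bX_i}\Big)^2\,\rd\nu_{p-1}(\bt),\qquad\lambda>0.
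\]
They compared it with two other one-parameter families in the Sobolev class of \citet{Beran1968} and \citet{Gine1975}. The first is the softmax test of \citet{FG2023}, based on $\sum_{i\ne j}e^{\kappa\bX_i^\top\bX_j}$, $\kappa>0$. This is the maximum mean discrepancy test with a Gaussian kernel, and it also arises from the empirical characteristic function \citep{ER2026}. The second is a second-order version of the directional kernel Stein discrepancy (dKSD) of \citet{XM2020}. In the power curves of \citet[Section 5.3]{AEG2026}, the best Stein test comes first at each alternative shown. We ask how far this advantage extends.

Earlier comparisons of Stein tests have a different scope. \citet{Jit2017} and \citet{XM2021} compute approximate Bahadur efficiencies at particular parametric alternatives. \citet{LY2019} and \citet{HSB2024} obtain separation rates over smoothness classes for Gaussian-kernel and kernel Stein tests, respectively. \citet{Gregory1977,Gregory1980} developed the efficiency theory of quadratic tests with given kernels. We know of no earlier bound on the relative efficiency of the two tuned families that holds at every alternative.

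To tune a statistic $S_n$, \citet[Section 5.2]{AEG2026} follow \citet{Gregory1977} and maximize the standardized mean shift
\begin{equation}\label{eq:q}
q(S_n):=\frac{\E_{\mathrm{P}}[S_n]-\E_{\mathcal{H}_0}[S_n]}{\sqrt{\mathrm{Var}_{\mathcal{H}_0}[S_n]}}.
\end{equation}
Our main result is that, for every $\mathrm{P}$ and $n$, the best Stein shift is at least $\sqrt{5/21}$ times the best softmax shift if $p=2$, and at least $\sqrt{3/8}$ times that shift if $p=3$. Neither constant can be improved. For $p\ge4$ we prove the bound with the constant $1/4$, which is not optimal. We also determine the largest loss and the largest gain in Pitman efficiency at alternatives of high harmonic degree, for every $p$.

Section~\ref{sec:harm} reduces the comparison to an inequality that does not involve $\mathrm{P}$. Section~\ref{sec:eff} states the efficiency bounds, first for fixed and then for local alternatives. Section~\ref{sec:conn} treats the dKSD test and shows that summing over $\lambda$ can be far better than selecting $\lambda$. Open questions are collected in Section~\ref{sec:disc}, and Appendix~\ref{sec:proofs} contains the proofs.

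\section{Harmonic decomposition of the oracle criterion}\label{sec:harm}

Put $a:=(p-1)/2$ and $\nu:=(p-2)/2$. Let $Y_{1,k},\ldots,Y_{d_k,k}$ be an orthonormal basis of the spherical harmonics of degree $k$ in $L^2(\nu_{p-1})$. On this space $-\Delta$ acts as multiplication by $\Lambda_k:=k(k+2a-1)$. We say that the kernel $\sum_{k\ge0}w(k)\sum_rY_{r,k}(\bx)Y_{r,k}(\by)$ has \emph{weights} $w$, and we write $(\Lambda w)(k):=\Lambda_kw(k)$. The corresponding centered Sobolev statistic is
\[
S_n(w):=\frac1n\sum_{i\ne j}\sum_{k\ge1}w(k)\sum_{r=1}^{d_k}Y_{r,k}(\bX_i)Y_{r,k}(\bX_j).
\]
The alternative enters through $b_k:=\sum_r(\E_{\mathrm{P}}Y_{r,k})^2\in[0,d_k]$. Define
\[
\ip bw:=\sum_{k\ge1}b_kw(k),\qquad\|w\|^2:=\sum_{k\ge1}d_kw(k)^2,\qquad\Ef(w):=\frac{\ip bw}{\|w\|}.
\]
The mean of $S_n(w)$ is $(n-1)\ip bw$ and its null variance is $2(n-1)\|w\|^2/n$. Hence
\[
q(S_n(w))=\sqrt{n(n-1)/2}\;\Ef(w).
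\]
A ratio of shifts is therefore free of $n$. For large $n$ it is the inverse ratio of the sample sizes that yield the same shift.

Let $\Ical_\mu$ be the modified Bessel function of the first kind, and set
\[
\varphi(\kappa):=\Gamma(\nu+1)(2/\kappa)^\nu\Ical_\nu(\kappa),\qquad R_k(\kappa):=\Ical_{\nu+k}(\kappa)/\Ical_\nu(\kappa).
\]
The kernel $e^{\kappa\bx^\top\by}$ has weights $\varphi(\kappa)R_k(\kappa)$. Up to increasing affine maps, the softmax, dKSD, and Stein statistics are therefore the statistics $S_n(w)$ with respective weights
\[
s_\kappa(k):=R_k(\kappa),\qquad\Lambda^2s_\kappa,\qquad v_\lambda(k):=\Lambda_k^2R_k(\lambda)^2;
\]
see \citet[Lemma 2.1 and Section 4.3]{AEG2026}. Their oracle values are
\[
\Ef_{\rm soft}:=\sup_{\kappa>0}\Ef(s_\kappa),\qquad\Ef_{\rm dKSD}:=\sup_{\kappa>0}\Ef(\Lambda^2s_\kappa),\qquad\Ef_{\rm Stein}:=\sup_{\lambda>0}\Ef(v_\lambda).
\]
These may be infinite, but they are finite if $\mathrm{P}$ has a square-integrable density.

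We compare the three families by expanding them in powers of $U:=(1+\bx^\top\by)/2$. For uniform $\by$, the variable $U$ is $\mathrm{Beta}(a,a)$, with moments $z_m:=(a)_m/(2a)_m$, where $(a)_m$ is the rising factorial. Let $e_m$ be the weights of the de la Vall\'ee Poussin kernel $U^m/z_m$. With $\Psi(x):=\E[e^{xU}]$ we have
\begin{equation}\label{eq:M}
s_\kappa=\E_\kappa[e_M],\qquad\text{where}\quad\mathbb{P}_\kappa\{M=m\}:=\frac{(2\kappa)^mz_m}{m!\,\Psi(2\kappa)},\quad m\ge0.
\end{equation}
Finally, let $V_0:=F_0:=0$ and
\[
u_m:=\frac{\|\Lambda^2e_m\|}{\Lambda_m},\qquad V_m:=\sum_{i=1}^mu_i,\qquad F_m:=\sum_{j=1}^m\frac{V_j}{\Lambda_j},\qquad m\ge1.
\]

\begin{proposition}\label{prop:comp}
For all $p\ge2$, $\kappa>0$, and $\mathrm{P}$,
\[
\ip b{\Lambda^2s_\kappa}\le\Ef_{\rm Stein}\,\E_\kappa\|\Lambda^2e_M\|\qquad\text{and}\qquad\ip b{s_\kappa}\le\Ef_{\rm Stein}\,\E_\kappa[F_M].
\]
\end{proposition}

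The first inequality holds because the dKSD statistic is a positive mixture of Stein statistics. The second follows by inverting the Laplacian through a differential equation in $\kappa$. It remains to compare $\E_\kappa[F_M]$ with $\|s_\kappa\|$, and neither depends on $\mathrm{P}$.

\section{Efficiency results}\label{sec:eff}

The results involve the constants
\[
\lo_p:=\sqrt{\frac{(p-1)(p+3)}{(p+1)(p+5)}},\qquad
\hi_p:=\frac{e^{-2}(p+7)^2}{\sqrt{(p-1)(p+1)(p+3)(p+5)}}\Big(\frac{p+7}{p-1}\Big)^{(p-1)/4}.
\]
Both tend to one as $p\to\infty$. Some rounded values follow.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$p$&2&3&4&5&10\\
\midrule
$\lo_p$&0.49&0.61&0.68&0.73&0.84\\
$\hi_p$&1.85&1.54&1.41&1.33&1.18\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Fixed alternatives}

\begin{theorem}\label{thm:main}
Let $\eta_p$ be the largest constant such that $\Ef_{\rm Stein}\ge\eta_p\,\Ef_{\rm soft}$ for every distribution $\mathrm{P}$ on $\Spp$. Then
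\[
\eta_2=\lo_2=\sqrt{5/21},\qquad\eta_3=\lo_3=\sqrt{3/8},\qquad\tfrac14<\eta_p\le\lo_p\quad\text{for }p\ge4.
\]
\end{theorem}

The upper bounds come from smooth, rotationally symmetric alternatives.

\begin{example}\label{ex:lf}
Let $Y_k$ be the zonal harmonic of degree $k$ and norm one about a fixed axis, and put
\[
h_K:=\sum_{k=K}^{K^2}k^{(p-3)/4}\,Y_k.
\]
Choose $\varepsilon_K>0$ so small that $1+\varepsilon_Kh_K$ is a density. For every $p\ge2$, these densities satisfy $\Ef_{\rm Stein}/\Ef_{\rm soft}\to\lo_p$ as $K\to\infty$.
\end{example}

\begin{remark}
For large parameters, the Stein test responds to degrees of order $\sqrt\lambda$, whereas the softmax test responds to all degrees up to order $\sqrt\kappa$. The exponent in Example~\ref{ex:lf} makes $\Ef(v_\lambda)$ nearly constant over a long range of $\lambda$, so that selecting $\lambda$ within this range does not help. The softmax test adds up the signal from different scales.
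\end{remark}

\subsection{Local alternatives}

We now turn from the criterion \eqref{eq:q} to power. Fix a level $\alpha$ and a power $\beta$ with $0<\alpha<\beta<1$. Let $\mathcal{D}_K$ be the set of nonzero bounded functions on $\Spp$ that are orthogonal to all harmonics of degree below $K$. For $h\in\mathcal{D}_1$ put $\theta_{r,k}:=\int hY_{r,k}\,\rd\nu_{p-1}$, and define $\Ef$ with $b_k:=\sum_r\theta_{r,k}^2$. If $\|w\|<\infty$ and the sample has density $1+\sqrt{\tau/n}\,h$, then \citep[Theorem 2.1]{Gregory1977}
\begin{equation}\label{eq:greg}
S_n(w)\xrightarrow{d}\sum_{k\ge1}w(k)\sum_r\big\{(G_{r,k}+\sqrt\tau\,\theta_{r,k})^2-1\big\},
\end{equation}
where the $G_{r,k}$ are independent standard normal variables. Let $\tau(w)$ be the infimum of those $\tau$ for which the level-$\alpha$ test has limiting power at least $\beta$. The Pitman efficiency of the best Stein test relative to the best softmax test is
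\[
\ARE(h):=\frac{\inf_{\kappa>0}\tau(s_\kappa)}{\inf_{\lambda>0}\tau(v_\lambda)}.
\]
Here the parameters may depend on $h$, $\alpha$, and $\beta$, but not on $n$ or the data.

\begin{theorem}\label{thm:pitman}
Let $p\ge2$ and $0<\alpha<\beta<1$.
\begin{enumerate}
\item[(i)] There are constants $c(\alpha,\beta)>0$, free of $p$, and $C(\alpha,\beta,p)<\infty$ such that $c(\alpha,\beta)\le\ARE(h)\le C(\alpha,\beta,p)$ for all $h\in\mathcal{D}_1$.
\item[(ii)] We have
\[
\lim_{K\to\infty}\inf_{h\in\mathcal{D}_K}\ARE(h)=\lo_p,\qquad\lim_{K\to\infty}\sup_{h\in\mathcal{D}_K}\ARE(h)=\hi_p.
\]
Moreover, $\ARE(h_K)\to\lo_p$ and $\ARE(Y_K)\to\hi_p$.
\end{enumerate}
\end{theorem}

On the circle, for large $K$, every Stein test thus needs more than twice as many observations as the best softmax test to detect a small departure in the direction $h_K$.

\section{Connections to other tests}\label{sec:conn}

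\subsection{The dKSD test}

The tuned Stein test also loses at most a bounded factor to the tuned dKSD test, and the difference between the two disappears at high degrees.

\begin{proposition}\label{prop:dksd}
For all $p\ge2$ and all $\mathrm{P}$, we have $\Ef_{\rm Stein}\ge0.45\,\Ef_{\rm dKSD}$. For fixed $p$, the ratio $\Ef_{\rm Stein}/\Ef_{\rm dKSD}$ tends to one uniformly over $h\in\mathcal{D}_K$ as $K\to\infty$.
\end{proposition}

\subsection{Summing over the tuning parameter}

Combining several bandwidths is an established way to improve kernel tests \citep{SGG2022,CB2023}. For the Stein test, the gain over the best single parameter has no bound. Let $q_n(\lambda)$ denote $T_n(\lambda)$ standardized by its null mean and variance, and define
\[
\overline T_n:=\sum_{j\ge1}j^{-1}q_n(4^j),\qquad\overline w:=\sum_{j\ge1}j^{-1}\frac{v_{4^j}}{\|v_{4^j}\|}.
\]

\begin{proposition}\label{prop:avg}
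Let $p\ge2$ and $0<\alpha<\beta<1$. Then $\|\overline w\|<\infty$, so the series $\overline T_n$ converges in $L^2$ under $\mathcal{H}_0$ to a positive multiple of $S_n(\overline w)$. Furthermore,
\[
\sup_{h\in\mathcal{D}_1}\frac{\inf_{\lambda>0}\tau(v_\lambda)}{\tau(\overline w)}=\infty,
\]
even if $h$ is restricted to zonal polynomials.
\end{proposition}

The statistic $\overline T_n$ uses no knowledge of $h$. The proposition does not say that it beats the oracle in every direction.

\section{Discussion}\label{sec:disc}

In each dimension, the tuned Stein and softmax tests are within a bounded factor of each other, and neither dominates. At high degrees the Stein test gains most against a single harmonic degree. It loses most when the signal is spread over many scales, and such signals also show that the oracle $\lambda$ is not an upper bound on what the family $\{T_n(\lambda)\}$ can achieve.

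Three constants remain undetermined. The first is $\eta_p$ for $p\ge4$, where our argument loses a factor of up to two in \eqref{eq:split} alone. The second is the largest gain over all alternatives, which we have identified only in the limit of high degrees. The third is the best constant $c(\alpha,\beta)$ in Theorem~\ref{thm:pitman}(i). At low degrees the null law is far from normal, so this constant need not agree with the one for the mean shift.

\appendix
\section{Proofs}\label{sec:proofs}

We use the following facts on $r_\mu:=\Ical_{\mu+1}/\Ical_\mu$, valid for $\mu\ge0$ and $y>0$ \citep{Amos1974}:
\begin{equation}\label{eq:amos}
r_{\mu+1}(y)\le r_\mu(y),\qquad e^{-\arsinh((\mu+1)/y)}\le r_\mu(y)\le e^{-\arsinh(\mu/y)}.
\end{equation}
The first gives $R_2\le R_1^2$, and the Bessel recurrence gives $1-R_2=pR_1/\kappa$. Also, $\Psi(2\kappa)=e^\kappa\varphi(\kappa)$ and $\varphi'/\varphi=R_1$. Hence
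\begin{equation}\label{eq:basic}
\kappa(1-R_1^2)\le pR_1,\qquad\bar m:=\E_\kappa[M]=\kappa(1+R_1).
\end{equation}
By Parseval's identity,
\begin{equation}\label{eq:Z}
Z:=1+\|s_\kappa\|^2=\varphi(2\kappa)/\varphi(\kappa)^2.
\end{equation}
Throughout, $x:=2\kappa$.

\subsection{The comparison inequality}

For a polynomially bounded sequence $B$, let $\widehat B(\kappa):=\E_\kappa[B_M]$. This function is smooth on $[0,\infty)$ and $\widehat B(0)=B_0$. Define $(DB)_0:=0$ and
\[
(DB)_m:=\Lambda_m(B_m-B_{m-1}),\qquad
Lg:=\kappa^2g''+(2a\kappa+2\kappa^2R_1)g'=\frac{(\kappa^{2a}\varphi^2g')'}{\kappa^{2a-2}\varphi^2}.
\]
Integrating twice shows that, for $g\in C^2[0,\infty)$,
\begin{equation}\label{eq:max}
g(0)=0\text{ and }Lg\ge0\quad\Longrightarrow\quad g\ge0.
\end{equation}
The Kummer operator $\mathcal{K}:=x^2\partial_x^2+(2a-x)x\partial_x-ax$ maps $x^m$ to $\Lambda_mx^m-(m+a)x^{m+1}$. Since $z_m/z_{m-1}=(m+a-1)/(m+2a-1)$, comparison of coefficients gives $\mathcal{K}\Psi=0$ and $\mathcal{K}(\Psi\widehat B)=\Psi\,\widehat{DB}$. The product rule and $\Psi'/\Psi=(1+R_1)/2$ give $\mathcal{K}(\Psi g)=\Psi\,Lg$. Therefore
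\begin{equation}\label{eq:inter}
L\widehat B=\widehat{DB}.
\end{equation}
On functions of $U$ we have $\Delta f=U(1-U)f''+a(1-2U)f'$. Taking $f=U^m$ yields the known recursion for de la Vall\'ee Poussin kernels \citep[cf.][]{BL1993},
\begin{equation}\label{eq:rec}
\Lambda e_m=\Lambda_m(e_m-e_{m-1}).
\end{equation}
By \eqref{eq:M} and \eqref{eq:inter}, it follows that $Ls_\kappa=\Lambda s_\kappa$.

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
We may assume $\Ef_{\rm Stein}<\infty$. Since $\|\bx+\by\|^2=4U$,
\[
\int e^{\lambda\bt^\top\bx}e^{\lambda\bt^\top\by}\,\rd\nu_{p-1}(\bt)=\varphi(2\lambda\sqrt U)=\sum_{m\ge0}\pi_m\lambda^{2m}U^m,\qquad\pi_m>0.
\]
The left side has weights $\varphi(\lambda)^2R_k(\lambda)^2$, so $\varphi(\lambda)^2v_\lambda=\sum_m\pi_m\lambda^{2m}z_m\Lambda^2e_m$. The definition of $\Ef_{\rm Stein}$ and the triangle inequality give
\begin{equation}\label{eq:tri}
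\sum_m\pi_m\lambda^{2m}z_m\ip b{\Lambda^2e_m}\le\Ef_{\rm Stein}\sum_m\pi_m\lambda^{2m}z_m\|\Lambda^2e_m\|.
\end{equation}
Let $\bG\sim\mathcal{N}(\boldsymbol0,\kappa\boldsymbol I_p)$. Then $\E[e^{\bG^\top(\bx+\by)}]=e^{xU}$, whence $\pi_m\E\|\bG\|^{2m}=x^m/m!$. In terms of weights, this is Weber's second exponential integral \citep[\S13.31]{Watson1944}. Put $\lambda=\|\bG\|$ in \eqref{eq:tri}, take expectations, and divide by $\Psi(x)$. All terms are nonnegative, and the first inequality follows.

Next let $B_m:=\ip b{e_m}$. We have $0\le e_m(k)\le1$, because $U^m/z_m$ is a positive definite Markov kernel, and $e_m(k)=0$ for $k>m$. So $B$ and $F$ are polynomially bounded, and $B_0=F_0=0$. By \eqref{eq:rec}, $(D^2B)_m=\ip b{\Lambda^2e_m}$, while $(D^2F)_m=\|\Lambda^2e_m\|$ by definition. By \eqref{eq:inter}, the first inequality says that $g:=\Ef_{\rm Stein}\widehat F-\widehat B$ satisfies $L^2g\ge0$. Both $g$ and $Lg$ vanish at zero, so two applications of \eqref{eq:max} give $g\ge0$.
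\end{proof}

\subsection{Lower bounds for fixed alternatives}

Let $f$ be an entire function, let $w$ be the weights of $f(U)$, and put
\[
\Pi_j(f):=\sum_{k\ge0}d_kw(k)^2\prod_{i=0}^{j-1}(\Lambda_k-\Lambda_i).
\]
If $P(U)$ is a zonal harmonic of degree $k$, the Gegenbauer equation for its $i$th derivative reads
\[
-\big(\{u(1-u)\}^{a+i}P^{(i+1)}\big)'=(\Lambda_k-\Lambda_i)\{u(1-u)\}^{a+i-1}P^{(i)}.
\]
Expanding $f$ in zonal harmonics and integrating by parts $j$ times gives the classical identity
\begin{equation}\label{eq:jac}
\Pi_j(f)=\E\big[\{U(1-U)\}^jf^{(j)}(U)^2\big].
\end{equation}
Write $t_j:=\Pi_{j+1}/\Pi_j$ and $Q_j:=\sum_{k\ge1}d_k\Lambda_k^jw(k)^2$. Newton's interpolation formula at the nodes $\Lambda_0=0,\Lambda_1,\Lambda_2,\Lambda_3$ yields
\begin{equation}\label{eq:newton}
\begin{aligned}
Q_1&=\Pi_0t_0,\qquad Q_2=Q_1(t_1+\Lambda_1),\qquad Q_3=Q_1\{t_1t_2+(\Lambda_1+\Lambda_2)t_1+\Lambda_1^2\},\\
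Q_4&=Q_1\{t_1t_2t_3+(\Lambda_1+\Lambda_2+\Lambda_3)t_1t_2+(\Lambda_1^2+\Lambda_1\Lambda_2+\Lambda_2^2)t_1+\Lambda_1^3\}.
\end{aligned}
\end{equation}
For $f=U^m/z_m$, the expectation in \eqref{eq:jac} is a beta integral. We get $\Pi_j=0$ for $j>m$ and
\begin{equation}\label{eq:tm}
\Pi_0=\gamma_m^2:=\frac{z_{2m}}{z_m^2},\qquad t_j=\frac{(a+j)(m-j)^2}{2m+a-1-j}\quad(j\le m),\qquad u_m^2=\frac{Q_4}{\Lambda_m^2}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main} for $p=3$]
Here $a=1$, and \eqref{eq:newton} and \eqref{eq:tm} simplify to
\[
\frac43u_m^2=\frac{2m^2}{2m-1}\Big(1+\frac1{3(2m-3)(2m+1)}\Big).
\]
Thus $\sqrt3u_1=2$ and $\sqrt3u_2=\sqrt{32/5}$. For $m\ge3$, the right side is at most $m+\frac35+\frac19<m+\frac34$.

We first show that
\begin{equation}\label{eq:V3}
\sqrt3\,V_m\le g(m):=m(m+\tfrac52)/\sqrt{m+1}.
\end{equation}
For $m=1,2$, the left side is $2$ and $4.52\ldots$, and the right side is $2.47\ldots$ and $5.19\ldots$. Next,
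\[
g'(y-1)=\tfrac32y^{1/2}+\tfrac14y^{-1/2}+\tfrac34y^{-3/2}\ge\tfrac32\sqrt{y+1/3}.
\]
By concavity of the square root,
\[
g(m)-g(m-1)\ge\tfrac34\big(\sqrt{m+1/3}+\sqrt{m+4/3}\big)\ge\tfrac32\sqrt{m+3/4}\ge\sqrt3\,u_m,\qquad m\ge3.
\]
So \eqref{eq:V3} follows by induction.

Let $f(y):=\sqrt{8/3}\,y/\sqrt{2y+3}$. Its derivative $f'(y)=3^{-1/2}(y+3)(y+\frac32)^{-3/2}$ is decreasing and convex. Hence
\[
f(m)-f(m-1)\ge f'(m-\tfrac12)=\frac{g(m)}{\sqrt3\,\Lambda_m}\ge\frac{V_m}{\Lambda_m},
\]
so $F_m\le f(m)$. By Jensen's inequality, $\E_\kappa[F_M]\le f(\bar m)$.

For $p=3$ we have $\varphi(\kappa)=\sinh(\kappa)/\kappa$, so \eqref{eq:Z} gives $\sigma:=\|s_\kappa\|^2=\kappa\coth\kappa-1=\kappa R_1$. Now \eqref{eq:basic} reads $\bar m=\kappa+\sigma$ and $\kappa^2\le\sigma^2+3\sigma$, which gives $\bar m^2\le\sigma(2\bar m+3)$. Therefore $f(\bar m)\le\sqrt{8/3}\,\|s_\kappa\|$, and Proposition~\ref{prop:comp} shows that $\eta_3\ge\sqrt{3/8}$.
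\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main} for $p=2$]
Here $a=1/2$ and $\Lambda_m=m^2$. Put $A:=\sqrt{21/5}\,(\pi/2)^{1/4}=2.294\ldots$.

\emph{Step 1: a bound on $u_m$.} With $l:=m-1$, formulas \eqref{eq:newton} and \eqref{eq:tm} give
\[
\frac{u_m^2}{\gamma_m^2}=\frac{105l^4-42l^2-20l+13-10/m}{256l^4-160l^2+9}.
\]
In particular, $u_1^2=1/2$, $u_2^2=17/18$, and $u_3^2=889/900$. For $l\ge1$, we may drop the terms of degree below two in the numerator and the denominator. This bounds the ratio by $\frac{105}{256}(1+\delta_l)$, where $\delta_l:=9/(40l^2-25)$.

With $y:=2m+1\ge3$,
\[
\gamma_{m+1}^4/\gamma_m^4=\big(1-\tfrac1{4y^2}\big)^2\big(1+\tfrac1y\big)^2\ge1+\tfrac2y+\tfrac1{2y^2}-\tfrac1{y^3}-\tfrac1{2y^4}\ge1+\tfrac2y.
\]
So $\gamma_m^4/(m+\frac12)$ increases for $m\ge1$, and its limit is $\pi/2$ by Stirling's formula. Moreover, $\delta_l(2+\delta_l)(l+\frac32)$ decreases in $l$ and is below $1/4$ at $l=3$. Hence
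\[
u_m\le\sqrt{105/256}\,(\pi/2)^{1/4}(m+\tfrac34)^{1/4}=\tfrac5{16}A\,(m+\tfrac34)^{1/4},\qquad m\ge4.
\]

\emph{Step 2: a bound on $F_m$.} We claim that
\begin{equation}\label{eq:F2}
F_m\le A(m^{1/4}-\tfrac35),\qquad m\ge1.
\end{equation}
The exact values of $u_1,u_2,u_3$ give $4V_3/A<4.67$, and $4F_m/A<1.24,\,1.97,\,2.49$ for $m=1,2,3$. This proves \eqref{eq:F2} for $m\le3$. For $m\ge4$, the trapezoidal rule underestimates the integral of a concave function, so
\begin{align*}
4V_m/A&\le4.67+(m+\tfrac34)^{5/4}+\tfrac58(m+\tfrac34)^{1/4}-\tfrac{35}8(\tfrac{15}4)^{1/4}\\
&\le(m+\tfrac54)^{5/4}-1.4\le m^{5/4}+\tfrac{25}{16}m^{1/4}-1.
\end{align*}
The second inequality uses the convexity of $y^{5/4}$. The third uses Taylor's formula, whose remainder is at most $125/512$. Now divide by $m^2$ and sum. We bound the sums of $j^{-3/4}$ and $j^{-7/4}$ by integrals over $[\frac72,m+\frac12]$, and use $\sum_{j=4}^mj^{-2}\ge\frac14-\frac1{m+1}$ and $4(m+\frac12)^{1/4}\le4m^{1/4}+\frac12m^{-3/4}$. This gives
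\begin{align*}
4F_m/A\le4m^{1/4}&+\Big[2.49-4(\tfrac72)^{1/4}+\tfrac{25}{12}(\tfrac72)^{-3/4}-\tfrac14\Big]\\
&+\Big[\tfrac12m^{-3/4}+\tfrac1{m+1}-\tfrac{25}{12}(m+\tfrac12)^{-3/4}\Big].
\end{align*}
The first bracket is below $2.49-5.47+0.82-0.25<-12/5$. The second is negative, since each positive term in it is at most $(m+\frac12)^{-3/4}$. This proves \eqref{eq:F2}.

\emph{Step 3: comparison with $\|s_\kappa\|$.} Let $f(y):=2y/5$ on $[0,1]$ and $f(y):=y^{1/4}-3/5$ on $[1,\infty)$. This function is concave, so $\E_\kappa[F_M]\le Af(\bar m)$. By Proposition~\ref{prop:comp}, it remains to prove
\begin{equation}\label{eq:goal2}
(\pi/2)^{1/4}f(\bar m)\le\|s_\kappa\|.
\end{equation}
Put $\zeta:=\bar m^{1/4}$.

Suppose first that $\zeta\le3/2$. By \eqref{eq:basic}, $\bar m(1-R_1)\le2R_1$, so $\|s_\kappa\|\ge\sqrt2R_1\ge\sqrt2\,\bar m/(\bar m+2)$. It therefore suffices that $f(\bar m)(1+2/\bar m)\le(8/\pi)^{1/4}=1.263\ldots$. For $\zeta\le1$, the left side is at most $1.2$. For $1\le\zeta\le3/2$ it equals $(\zeta-\frac35)(1+2\zeta^{-4})$, which has second derivative $24(\zeta-1)\zeta^{-6}\ge0$ and endpoint values $1.2$ and $1.255\ldots$.

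Suppose now that $\zeta>3/2$. By \eqref{eq:Z}, $Z=J(2x)/J(x)^2$, where
\[
J(y):=\E[e^{-y(1-U)}]=\frac1\pi\int_0^1\frac{e^{-yu}}{\sqrt{u(1-u)}}\,\rd u.
\]
We have $J(x)\,\bar m/x=\E[Ue^{-x(1-U)}]\le(\pi x)^{-1/2}$. Also, $J(y)\ge(\pi y)^{-1/2}$ for $y\ge3$, because $(1-u)^{-1/2}\ge1+u/2$ and
\[
\frac12\int_0^1e^{-yu}u^{1/2}\,\rd u\ge\frac{e^{-y}}3\ge\int_1^\infty e^{-yu}u^{-1/2}\,\rd u.
\]
By \eqref{eq:basic}, $0\le x-\bar m=\kappa(1-R_1)\le1$, and in particular $x>5$. With Bernoulli's inequality we obtain
\[
\sqrt{2/\pi}\,Z\ge\frac{\bar m^2}{(\bar m+1)^{3/2}}\ge\zeta^2-\frac{3\zeta^2}{2(\zeta^4+1)}\ge\zeta^2-0.56.
\]
Since $\sqrt{2/\pi}<0.8$, it follows that $\sqrt{2/\pi}\,\|s_\kappa\|^2\ge\zeta^2-1.36\ge(\zeta-\frac35)^2$. This is \eqref{eq:goal2}, and so $\eta_2\ge\sqrt{5/21}$.
\end{proof}

In higher dimensions we replace Jensen's inequality by the following estimate.

\begin{lemma}\label{lem:H}
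For all $p\ge2$ and $\kappa>0$, $\ \E_\kappa\|\Lambda^2e_M\|\le2(3/2)^{1/4}\|\Lambda^2s_\kappa\|$.
\end{lemma}

\begin{proof}
Let $c\ge3/2$ and $y_l:=(c)_l/(2c)_l$. We first prove
\begin{equation}\label{eq:PB}
\Big(\sum_{l\ge0}\frac{x^l}{l!}\sqrt{y_{2l}}\Big)^2\le\sqrt{3/2}\sum_{N\ge0}\frac{(2x)^N}{N!}\,y_N.
\end{equation}
Put $\chi_l:=\log(y_{2l}/y_l^2)$. Then
\[
\chi_{l+1}-\chi_l=2\log\Big(1+\frac{cl}{2(l+c)^2}\Big)+\log\Big(1+\frac c{(2l+c)(2l+2c+1)}\Big).
\]
This is at most $\frac14$ for $l=0$ and at most $\frac14+\frac1{12}$ for $l\ge1$. Thus $\chi_N\le N/3$. For integers $N\ge1$ and $|S|\le N$, Malmst\'en's formula for $\log\Gamma$ gives
\[
\log\frac{y_{N+S}\,y_{N-S}}{y_N^2}=\int_0^\infty2\{\cosh(Su)-1\}\,e^{-Nu}\,\frac{e^{-cu}-e^{-2cu}}{u(1-e^{-u})}\,\rd u\le\frac{S^2}{N^2}\chi_N\le\frac{S^2}{3N}.
\]
Now let $S$ be a sum of $N$ independent random signs and $G$ an independent standard normal variable. Then
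\[
2^{-N}\sum_{l=0}^N\binom Nl\frac{\sqrt{y_{2l}\,y_{2N-2l}}}{y_N}\le\E\big[e^{S^2/(6N)}\big]=\E\big[e^{SG/\sqrt{3N}}\big]\le\E\big[e^{G^2/6}\big]=\sqrt{3/2}.
\]
This proves \eqref{eq:PB} coefficient by coefficient.

Take $c=a+j$ with $j\ge1$, and put $\omega:=\E[\{U(1-U)\}^j]$. By \eqref{eq:jac}, $\Pi_j(U^{l+j})=\omega\{(l+j)!/l!\}^2y_{2l}$ and $\Pi_j(e^{xU})=\omega x^{2j}\sum_N(2x)^Ny_N/N!$. So \eqref{eq:PB} states that
\[
\sum_m\frac{x^m}{m!}\sqrt{\Pi_j(U^m)}\le(3/2)^{1/4}\sqrt{\Pi_j(e^{xU})}.
\]
By \eqref{eq:newton}, $Q_4=\sum_{j=1}^4A_j\Pi_j$ with positive coefficients $A_j$ that do not depend on the kernel. Subadditivity of the square root and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:split}
\sum_m\frac{x^m}{m!}\sqrt{Q_4(U^m)}\le(3/2)^{1/4}\sum_{j=1}^4\sqrt{A_j\Pi_j(e^{xU})}\le2(3/2)^{1/4}\sqrt{Q_4(e^{xU})}.
\end{equation}
Division by $\Psi(x)$ completes the proof.
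\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main} for $p\ge4$]
Here $a\ge3/2$. Let $t_j$ and $Q_j$ refer to the weights $s_\kappa$, so that $\Pi_0=Z$ and $Q_0=Z-1$. By \eqref{eq:jac} and Poisson's integral for $\Ical_{\nu+j}$, we have $t_j=(a+j)\kappa\,r_{\nu+j}(2\kappa)$. So \eqref{eq:amos} gives
\begin{equation}\label{eq:tr}
t_1\le\tfrac53t_0,\qquad t_2\le\tfrac75t_1,\qquad t_3\le\tfrac97t_2.
\end{equation}

\emph{Step 1: $Q_0Q_2\le2Q_1^2$.} Let $j_{\nu,i}$ be the positive zeros of the Bessel function $J_\nu$ and put $\xi_i:=\kappa^2/j_{\nu,i}^2$. Then $\varphi(\kappa)=\prod_i(1+\xi_i)$ \citep[\S15.41]{Watson1944}. Therefore $t_0/a=\kappa R_1(2\kappa)=\sum_i4\xi_i/(1+4\xi_i)$ and
\[
\log Z=\sum_i\log\frac{1+4\xi_i}{(1+\xi_i)^2}\le\sum_i\frac{2\xi_i-\xi_i^2}{(1+\xi_i)^2}\le\frac9{16}\sum_i\frac{4\xi_i}{1+4\xi_i}=:2y.
\]
The last inequality holds term by term, where it reduces to $(1-5\xi_i)^2\ge0$. Since $\Lambda_1=2a$,
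\[
\frac{Q_0Q_2}{Q_1^2}=\Big(1-\frac1Z\Big)\frac{t_1+2a}{t_0}\le(1-e^{-2y})\Big(\frac53+\frac9{16y}\Big).
\]
The right side is at most $2$ if and only if $y\coth y\ge\frac9{16}+\frac23y$. From $\sinh y\le ye^{y^2/6}$ we get $y^2\coth^2y=y^2+y^2/\sinh^2y\ge1+\frac23y^2$. By the Cauchy--Schwarz inequality, $(\frac9{16}+\frac23y)^2\le(\frac{81}{256}+\frac23)(1+\frac23y^2)$, and $\frac{81}{256}+\frac23<1$.

\emph{Step 2: $Q_2Q_4\le\frac{13}8Q_3^2$.} Put $\epsilon:=1/a\le2/3$ and $\rho_j:=t_j/\Lambda_1$. Then $\Lambda_2/\Lambda_1=2+\epsilon$ and $\Lambda_3/\Lambda_1=3+3\epsilon$. Divide $Q_2Q_4$ and $Q_3^2$ by $Q_1^2\Lambda_1^4$ and sort the terms of \eqref{eq:newton} by their degree in the $\rho_j$:
\[
\begin{array}{c|c|c}
\text{degree}&Q_2Q_4&Q_3^2\\\hline
4&\rho_1^2\rho_2\rho_3&\rho_1^2\rho_2^2\\
3&(6+4\epsilon)\rho_1^2\rho_2+\rho_1\rho_2\rho_3&(6+2\epsilon)\rho_1^2\rho_2\\
2&(7+5\epsilon+\epsilon^2)\rho_1^2+(6+4\epsilon)\rho_1\rho_2&(3+\epsilon)^2\rho_1^2+2\rho_1\rho_2\\
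1&(8+5\epsilon+\epsilon^2)\rho_1&(6+2\epsilon)\rho_1\\
0&1&1
\end{array}
\]
In each row the left entry is at most $13/8$ times the right entry. For degrees $4$, $3$, and $2$, use respectively $\rho_3\le\frac97\rho_2$, $\rho_3\le\frac95\rho_1$, and $\rho_2\le\frac75\rho_1$, which follow from \eqref{eq:tr}.

\emph{Step 3: conclusion.} For $j=0,1$, the Hilbert-space curve $\kappa\mapsto\Lambda^js_\kappa$ is analytic and vanishes only at $\kappa=0$, to first order. So $N_j:=\|\Lambda^js_\kappa\|=\sqrt{Q_{2j}}$ is smooth on $[0,\infty)$. For any smooth nonvanishing curve $\psi$ in a Hilbert space with inner product $(\cdot,\cdot)$, we have $\|\psi\|'=(\psi,\psi')/\|\psi\|$ and $\|\psi\|''\ge(\psi,\psi'')/\|\psi\|$. This is an elementary form of the inequality of \citet{Kato1972}. Since $Ls_\kappa=\Lambda s_\kappa$, it gives $LN_j\ge Q_{2j+1}/N_j$. By Steps 1 and 2,
\[
N_1\le\sqrt2\,LN_0,\qquad\|\Lambda^2s_\kappa\|\le\sqrt{13/8}\,LN_1.
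\]
Assume $\Ef_{\rm Stein}<\infty$. Put $g(\kappa):=\ip b{s_\kappa}$ and $C:=2(3/2)^{1/4}\sqrt{13/8}\,\Ef_{\rm Stein}$. Proposition~\ref{prop:comp} and Lemma~\ref{lem:H} give $L^2g\le C\,LN_1$. By \eqref{eq:max}, $Lg\le CN_1\le\sqrt2\,C\,LN_0$, and then $g\le\sqrt2\,CN_0$. Thus $\Ef_{\rm soft}\le\sqrt{13}\,(3/2)^{1/4}\,\Ef_{\rm Stein}$. The fourth power of this constant is $253.5<4^4$.
\end{proof}

\subsection{Alternatives of high degree}

In the next two lemmas $p$ is fixed, and $c,C$ denote positive constants that may change from line to line. Put $A_0:=\Gamma(a)/\Gamma(2a)$. In terms of $a$,
\[
\lo_p=\frac{a(a+2)}{\sqrt{(a)_4}},\qquad\hi_p=\frac{(a+4)^{2+a/2}}{e^2a^{a/2}\sqrt{(a)_4}}.
\]

\begin{lemma}\label{lem:asy}
\begin{enumerate}
\item[(a)] As $y\to\infty$, $\log R_k(y)=-k^2/(2y)+o(1)$, uniformly for bounded $k/\sqrt y$. Also, $R_k(y)\le Ce^{-ck/\sqrt y}$ for all $k$ and $y\ge1$.
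\item[(b)] For fixed $t\in(0,1)$, $R_k(\lambda)^2/R_k(\lambda/(2t))\le Ce^{-ck/\sqrt\lambda}$ for all $k$ and $\lambda\ge1$.
\item[(c)] As $\kappa,\lambda\to\infty$,
\begin{gather*}
\|s_\kappa\|^2\sim A_0\kappa^a,\qquad\|\Lambda^2s_\kappa\|^2\sim A_0(a)_4\kappa^{a+4},\qquad\|v_\lambda\|^2\sim A_0(a)_4(\lambda/2)^{a+4},\\
\E_\kappa\|\Lambda^2e_M\|\sim\|\Lambda^2s_\kappa\|,\qquad\E_\kappa[F_M]\sim\|s_\kappa\|/\lo_p.
\end{gather*}
\item[(d)] Let $w_y$ be one of $s_y$, $\Lambda^2s_y$, $v_y$, and fix $y_0>0$. Then $\sup_{y\le y_0}\Ef(w_y)\le C2^{-K}\Ef(w_{2y_0})$ for all $K\ge1$ and $h\in\mathcal{D}_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:amos} to each factor of $R_k=\prod_{i<k}r_{\nu+i}$. Summing the logarithms gives the expansion. All factors are at most one, and those with $i\ge\sqrt y$ are at most $e^{-c/\sqrt y}$.

(b) Since $\arsinh(2y)\le2\arsinh y$, \eqref{eq:amos} gives
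\[
\log\frac{r_\mu(\lambda)^2}{r_\mu(\lambda/(2t))}\le-2\Big\{\arsinh\frac\mu\lambda-\arsinh\frac{t(\mu+1)}\lambda\Big\}.
\]
For $\mu\ge2t/(1-t)$ we have $t(\mu+1)\le(1+t)\mu/2$, so the right side is at most $-c\min(\mu/\lambda,1)$. The finitely many remaining factors are bounded, and we conclude as in (a).

(c) We have $d_k\sim2k^{2a-1}/\Gamma(2a)$. By (a), the three rescaled squared norms are Riemann sums that converge to gamma integrals. Next, $\gamma_m^2\sim A_0(m/2)^a$, and \eqref{eq:newton} and \eqref{eq:tm} give $u_m\sim\sqrt{(a)_4}\,\gamma_m/4$. Summing twice,
\[
F_m\sim\frac{u_m}{(a/2+1)(a/2)}\sim\frac{\gamma_m}{\lo_p}.
\]
The variable $M$ is mixed Poisson with mean $2\kappa\tilde U$, where $\tilde U\le1$ has the law of $U$ tilted by $e^{2\kappa U}$. Hence $M/(2\kappa)\to1$ in probability, with all moments bounded for $\kappa\ge1$. The last two relations follow.

(d) The function $\varphi(y)R_k(y)/y^k$ increases and $\varphi\ge1$. So $R_k(y)\le\varphi(2y_0)\{y/(2y_0)\}^kR_k(2y_0)$ for $y\le y_0$. On this range $R_1(y)\ge cy$, and $\|w_y\|\ge w_y(1)$. Hence $w_y(k)/\|w_y\|\le C2^{-k}w_{2y_0}(k)$.
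\end{proof}

By (d), for any $y_0$ and all large $K$, each oracle value on $\mathcal{D}_K$ is a supremum over parameters larger than $y_0$. We use this fact throughout the next proof.

\begin{lemma}\label{lem:range}
Theorem~\ref{thm:pitman}(ii) holds with $\Ef_{\rm Stein}/\Ef_{\rm soft}$ in place of $\ARE$. This ratio is also bounded above on $\mathcal{D}_1$.
\end{lemma}

\begin{proof}
\emph{Lower bound.} Proposition~\ref{prop:comp} and Lemma~\ref{lem:asy}(c) show that the ratio is at least $\lo_p-o(1)$, uniformly on $\mathcal{D}_K$.

\emph{Its attainment.} For $h_K$ we have $b_k=k^{a-1}1_{\{K\le k\le K^2\}}$. By Lemma~\ref{lem:asy}(a) and (c),
\begin{equation}\label{eq:flat}
\lim_{\lambda\to\infty}\sum_{k\ge1}k^{a-1}\frac{v_\lambda(k)}{\|v_\lambda\|}=\frac{2^{a/2+1}\,\Gamma(a/2+2)}{\sqrt{A_0(a)_4}}=:\ell.
\end{equation}
So $\Ef_{\rm Stein}\le\ell+o(1)$. For $\kappa=K^3$, the values $k/\sqrt\kappa$ range from $K^{-1/2}$ to $K^{1/2}$, and the same argument gives
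\[
\Ef(s_{K^3})\to2^{a/2-1}\Gamma(a/2)/\sqrt{A_0}=\ell/\lo_p.
\]

\emph{Upper bound.} Let $t:=a/(a+4)$ and $\kappa:=\lambda/(2t)$. By Lemma~\ref{lem:asy}(a) and (b), as $\lambda\to\infty$,
\[
\sup_k\frac{v_\lambda(k)}{\lambda^2s_\kappa(k)}\to\sup_{y>0}y^2e^{-(1-t)y}=\frac{(a+4)^2}{4e^2}.
\]
By (c), $\lambda^2\|s_\kappa\|/\|v_\lambda\|\to4t^{-a/2}/\sqrt{(a)_4}$. The product of the two limits is $\hi_p$. Hence $\Ef(v_\lambda)\le(\hi_p+o(1))\,\Ef(s_\kappa)$ as $\lambda\to\infty$, uniformly in $h$. This gives the upper bound on $\mathcal{D}_K$. Combined with (d) for $K=1$, it gives boundedness on $\mathcal{D}_1$.

\emph{Its attainment.} By (a) and (c), uniformly in $k$ as the parameters tend to infinity,
\[
\frac{k^as_\kappa(k)}{\|s_\kappa\|}=\frac{(2y)^{a/2}e^{-y}}{\sqrt{A_0}}\bigg|_{y=k^2/(2\kappa)}+o(1),\qquad
\frac{k^av_\lambda(k)}{\|v_\lambda\|}=\frac{(2y)^{a/2+2}e^{-y}}{\sqrt{A_0(a)_4}}\bigg|_{y=k^2/\lambda}+o(1).
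\]
The maxima lie at $y=a/2$ and $y=a/2+2$. The second maximum divided by the first is $\hi_p$, which is therefore the limit for $h=Y_K$.
\end{proof}

The ratio $\Ef_{\rm Stein}/\Ef_{\rm soft}$ is unchanged when $b$ is multiplied by a positive constant. So Lemma~\ref{lem:range} proves the claim in Example~\ref{ex:lf} and the bound $\eta_p\le\lo_p$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{From mean shifts to power}

\begin{lemma}\label{lem:power}
There are $0<c_1<c_2<\infty$, depending only on $\alpha$ and $\beta$, such that $c_1\le\tau(w)\Ef(w)\le c_2$ for all $p$, all $h\in\mathcal{D}_1$, and all weights with $w(k)>0$ for $k\ge1$ and $\|w\|<\infty$. Moreover, uniformly in $h$,
\[
\tau(w)\Ef(w)\to c_*:=\sqrt2\{\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\}\qquad\text{as }\max_{k\ge1}w(k)/\|w\|\to0,
\]
where $\Phi$ is the standard normal distribution function.
\end{lemma}

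\begin{proof}
Normalize $\|w\|=1$ and list the weights with multiplicity as $\omega_1\ge\omega_2\ge\cdots$. The limit in \eqref{eq:greg} is $W+W'+\tau\Ef(w)$, where $W:=\sum_i\omega_i(G_i^2-1)$ has the null law and $W'$ is centered normal with variance at most $4\omega_1\tau\Ef(w)$. The power is nondecreasing in $\tau$, because noncentral chi-square laws are stochastically ordered.

Consider any sequence of $(p,h,w,\tau)$. Along a subsequence, each $\omega_i$ converges to some $\omega_i^*$. Since $\omega_i\le i^{-1/2}$, Lyapunov's theorem shows that $W$ converges in law to
\[
\sum_i\omega_i^*(G_i^2-1)+\Big\{2\Big(1-\sum_i\omega_i^{*2}\Big)\Big\}^{1/2}G_0.
\]
This limit has a continuous distribution function, so the distribution functions converge uniformly. The critical values are bounded, because $\mathrm{Var}[W]=2$. Hence the power tends to $\alpha$ if $\tau\Ef(w)\to0$, and to one if $\tau\Ef(w)\to\infty$. This gives $c_1$ and $c_2$. If $\omega_1\to0$ and $\tau\Ef(w)\to y$, then $W'\to0$ in probability and $W\to\mathcal{N}(0,2)$ in law. The power then tends to $\Phi(y/\sqrt2+\Phi^{-1}(\alpha))$, which gives the last assertion.
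\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pitman}]
By Lemma~\ref{lem:power}, $\ARE(h)$ is within a factor $c_2/c_1$ of $\Ef_{\rm Stein}/\Ef_{\rm soft}$. So (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:range}.

For (ii), let $w_y$ be $s_y$ or $v_y$, and fix $\varepsilon>0$. By Lemma~\ref{lem:asy}, $\max_kw_y(k)/\|w_y\|=O(y^{-a/2})$. So there is $y_0$ such that $|\tau(w_y)\Ef(w_y)-c_*|<\varepsilon$ for all $y>y_0$ and all $h$. For $y\le y_0$ and $h\in\mathcal{D}_K$, Lemmas~\ref{lem:asy}(d) and~\ref{lem:power} give $\tau(w_y)\ge c\,2^K/\sup_{y'}\Ef(w_{y'})$. Therefore
\[
\inf_y\tau(w_y)\cdot\sup_y\Ef(w_y)\to c_*
\]
uniformly on $\mathcal{D}_K$ as $K\to\infty$. Thus $\ARE(h)=(1+o(1))\,\Ef_{\rm Stein}/\Ef_{\rm soft}$ uniformly on $\mathcal{D}_K$, and Lemma~\ref{lem:range} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dksd}]
The first claim follows from Proposition~\ref{prop:comp} and Lemma~\ref{lem:H}, since $\frac12(2/3)^{1/4}>0.45$. On $\mathcal{D}_K$, Proposition~\ref{prop:comp} and Lemma~\ref{lem:asy}(c) and (d) show that the ratio is at least $1-o(1)$. Conversely, fix $t\in(0,1)$ and put $\kappa:=\lambda/(2t)$. By Lemma~\ref{lem:asy}, $\sup_kR_k(\lambda)^2/R_k(\kappa)\to1$ and $\|\Lambda^2s_\kappa\|/\|v_\lambda\|\to t^{-(a+4)/2}$ as $\lambda\to\infty$. So the ratio is at most $t^{-(a+4)/2}+o(1)$, and we let $t\uparrow1$.
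\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
By Lemma~\ref{lem:asy}(a) and (c), $v_{4^j}(k)/\|v_{4^j}\|\le Ck^{-a}g(2^{-j}k)$ with $g(y):=y^{a+4}e^{-cy}$. The sums $\sum_jg(2^{-j}k)$ and $\sum_kk^{-1}g(2^{-j}k)$ are bounded in $k$ and in $j$, respectively. Since $d_k\le Ck^{2a-1}$, the Cauchy--Schwarz inequality gives
\[
\|\overline w\|^2\le C\sum_kk^{-1}\sum_jj^{-2}g(2^{-j}k)<\infty.
\]

Take $h=\sum_{k=1}^Nk^{(a-1)/2}Y_k$. By \eqref{eq:flat} and Lemma~\ref{lem:asy}(d) with $K=1$, $\Ef_{\rm Stein}$ is bounded uniformly in $N$. On the other hand, by monotone convergence and \eqref{eq:flat},
\[
\lim_{N\to\infty}\ip b{\overline w}=\sum_{j\ge1}j^{-1}\sum_{k\ge1}k^{a-1}\frac{v_{4^j}(k)}{\|v_{4^j}\|}=\sum_{j\ge1}\frac{\ell+o(1)}j=\infty.
\]
Hence $\Ef(\overline w)/\Ef_{\rm Stein}\to\infty$, and Lemma~\ref{lem:power} completes the proof.
\end{proof}

\end{document}
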